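# Learning Half-Space Separations in $\mathbb{R}^d$ Takes $\Theta(d)$ Linkage Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linkage function measures the proximity of an element to one class without looking at the other class. Maximum margin separation in finite closure systems is driven by one such function, as are nearest neighbor and generative classifiers. We determine, up to a constant factor, how many linkage functions per class have to be compared for distribution-free learning in $\mathbb{R}^d$. For half-spaces, $\lfloor d/2\rfloor$ are necessary. With $k$ linkages, even randomized ones, the worst-case error on one of the classes is at least $\frac12-\frac{k}{2\lfloor d/2\rfloor}$ for *every* sample size. In particular, no choice of linkage function and no amount of data make the greedy maximum margin algorithm learn half-spaces in $\mathbb{R}^4$. Conversely, we give an algorithm that uses $2d$ linkages and learns every semialgebraic class of bounded complexity in $\mathbb{R}^d$. For each such class, its sample size is polynomial in the inverse error. We also show that classifiers which are monotone in the convex hulls of the two classes fail already in the plane.

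**Keywords:** closure systems · linkage functions · half-space separations · discriminant functions · PAC learning

## 1 Introduction

Seiffarth, Horváth, and Wrobel studied the separation of two sets by maximal closed sets in *finite closure systems* [14]. To control overfitting, they later transferred the maximum margin principle of *support vector machines* (SVM) [4] to this setting [15]. The place of the distance is taken by a *monotone linkage function* [12], and their greedy algorithm assigns each element to the class with the smaller linkage whenever the closure operator permits. On synthetic point sets in dimensions two to four, its accuracy was comparable to that of SVM. Any separating hyperplane, however, comes with a *distribution-free* error bound [16]. Can a suitable linkage function give the same kind of guarantee? If not, what has to be added?

The essential restriction is that a linkage sees only *one* class. Goldberg [7,8] formalized this restriction as learning via *discriminant functions*. He gave algorithms for several concept classes, including linear separators in the plane, and asked whether some class distinguishes his model from ordinary PAC learning. The model contains all generative classifiers, whose relation to discriminative ones has mostly been studied for particular parametric families (see, e.g., [13]). Recent work on margins in metric and Banach spaces [2] is complementary, as it concerns learners that see both classes.

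In this work we allow $k$ arbitrary linkages per class, and any decision based on the order of their $2k$ values. We call $k$ the *width* of the classifier. Our main result is that the least width sufficient for learning half-spaces in $\mathbb{R}^d$ lies between $\lfloor d/2\rfloor$ and $2d$. For polynomial separators of any fixed degree at least two, it lies between $d$ and $2d$. The width is thus governed by the dimension of the input space, however large the dimension of the feature space is.

The lower bound does not depend on the sample size. For $k=1$ it shows that half-spaces in $\mathbb{R}^4$, a class of VC-dimension five, cannot be learned at all in Goldberg's model or by the algorithm of [15]. Its proof makes the classifier order-invariant by Ramsey's theorem, a method known from decision trees [11] and private learning [1]. We then show that a linkage can follow only one coordinate axis at a time, which is akin to the lexicographic behavior of linear orders on grids [6].

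For the upper bound, each class draws an axis-parallel box around the query point, and the classifier tests whether one box contains the other. The boxes are obtained from Matoušek's partition theorem [10], applied to the two classes at alternately finer resolutions. The analysis uses the projection step of cylindrical algebraic decomposition [5].

Section 2 fixes the model and lists the tools. Section 3 proves the lower bound, and Section 4 presents and analyzes the algorithm. Section 5 deals with monotonicity, and Section 6 states some open problems.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$. Signs take values in $\{-1,0,1\}$. All distributions on ground sets have finite support.

**Closure Systems and Linkages** For a finite set $E\subseteq\mathbb{R}^d$, the map $\alpha(X)=\mathrm{conv}(X)\cap E$ is a closure operator. If $E$ is in *convex position*, then $\alpha$ is the identity. A *monotone linkage function* is a map $l:2^E\times E\to\mathbb{R}$ with $l(X,e)\ge l(Y,e)$ for $X\subseteq Y$.

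Given training sets $A$ and $B$, the maximum margin algorithm of [15] grows two disjoint closed sets from $\alpha(A)$ and $\alpha(B)$. It offers an element $e$ first to the side of $A$ if $l(\alpha(A),e)\le l(\alpha(B),e)$, and first to the side of $B$ otherwise. If $\alpha$ is the identity, the first offer is always accepted.

**Linkage Classifiers** Fix a sample size $m$. A *sample* is an element of $E^m$, and a *linkage* is any function $E^m\times E\to\mathbb{R}$. We require neither monotonicity nor computability. A *classifier* maps a positive sample $A$, a negative sample $B$, and a query point $e$ to a label $+$ or $-$. It has *width* $k$ if there are linkages $l_1^\pm,\dots,l_k^\pm$ such that the label depends only on the order, ties included, of the numbers

$$l_1^+(A,e),\dots,l_k^+(A,e),\quad l_1^-(B,e),\dots,l_k^-(B,e)\ .$$

A *randomized* classifier of width $k$ is a distribution over such classifiers. Thus, the two classes may share their randomness.

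A *class pair* $(\mu,\nu)$ consists of two distributions on $E$ with disjoint supports. It is *separated* by a set $S$ if $S$ contains one of the supports and is disjoint from the other. Let $A\sim\mu^m$ and $B\sim\nu^m$ be independent. The *error* of a classifier on $(\mu,\nu)$ is the larger of two probabilities: that a fresh $e\sim\mu$ is labeled $-$, and that a fresh $e\sim\nu$ is labeled $+$. With equal class priors, the overall misclassification rate lies between half the error and the error.

A family $\mathcal S$ of subsets of $\mathbb{R}^d$ is *learnable with width* $k$ if for every $\varepsilon>0$ there is an $m$ with the following property. On every finite $E\subseteq\mathbb{R}^d$, some randomized classifier of width $k$ has error at most $\varepsilon$ on all class pairs separated by members of $\mathcal S$.

**Tools** We use the product Ramsey theorem (see [9, Sect. 5.1]).

**Proposition 1.** *For all $K,c,N$ and $s_1,\dots,s_K$ there is an $n$ with the following property. If the tuples $(S_1,\dots,S_K)$ with $S_i\subseteq[n]$ and $|S_i|=s_i$ are colored with $c$ colors, then there are $N$-element sets $U_1,\dots,U_K\subseteq[n]$ such that all tuples with $S_i\subseteq U_i$ have the same color.*

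For a finite set $\mathcal P$ of real polynomials, the *$\mathcal P$-cell* of a point $x$ consists of the points at which every member of $\mathcal P$ has the same sign as at $x$. Let $\mathcal S(d,D,s)$ be the family of all subsets of $\mathbb{R}^d$ that are unions of $\mathcal P$-cells for some set $\mathcal P$ of at most $s$ polynomials of degree at most $D$. Half-spaces belong to $\mathcal S(d,1,1)$.

**Proposition 2.** *Fix $d$ and $D$. For $m\ge2$ independent points from any distribution, the expected maximum difference between the empirical and the true probability of a set in $\mathcal S(d,D,s)$ is $O\big(\sqrt{s^{d+1}\log m/m}\big)$.*

*Proof.* Polynomials of degree at most $D$ have $u^{O(1)}$ sign patterns on $u\ge2$ points, and $s$ such polynomials have $O(s^d)$ cells [3]. Hence the family has at most $u^{O(s)}2^{O(s^d)}$ traces on $u$ points, and its VC-dimension is $O(s^{d+1})$. The claim is now the uniform convergence theorem of [16]. ∎

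A hyperplane *crosses* a convex set if it meets the set without containing it. The following result is due to Matoušek [10].

**Proposition 3.** *Let $N\ge2$ be fixed and let $2\le s<n$. Every set of $n$ points in $\mathbb{R}^N$ can be partitioned into parts of size between $s$ and $2s$, each contained in a relatively open simplex (possibly unbounded or of lower dimension), such that every hyperplane crosses $O((n/s)^{1-1/N})$ of these simplices.*

## 3 A Lower Bound on the Width

A *strip* in the grid $[n]^K$ is a set of the form $\{x: u\le x_i\le v\}$. In our hard instances one class lies in a thin strip, the other lies outside it, and the query point comes from the strip. On all other axes the two classes look alike. The classifier has to find out which class is the inner one.

Fix $K$ and $m$. A configuration $(A,B,e)$ of $2m+1$ points in $\mathbb{Q}^K$ is *generic* if its coordinates on each axis are distinct. Its *type* is the list of the $K$ linear orders induced on the $2m+1$ positions. The type of $(A,e)$ is defined likewise. A generic configuration of a given type is determined by its sets of coordinates. Applying Proposition 1 once per type, we can therefore pass to a large subgrid on which any given quantity with boundedly many values depends only on the type.

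An *$i$-context* $\gamma$ consists of

(i) a linear order on all $2m+1$ positions for each axis $j\ne i$, and

(ii) for axis $i$, one linear order on the positions of $(A,e)$ and one on those of $(B,e)$.

It defines two types. In $\gamma^+$ the orders in (ii) are merged so that the positions of $(A,e)$ are consecutive. In $\gamma^-$ they are merged so that those of $(B,e)$ are consecutive. Both induce the same type $\tau(\gamma)$ of $(A,e)$.

A *random context* is obtained by choosing $i\in[K]$ uniformly and then an $i$-context $\gamma$ uniformly. Note that $\tau(\gamma)$ is uniformly distributed and *independent of $i$*. For a function $a$ from types to $[0,1]$, let

$$\mathrm{adv}(a)=\mathbb{E}\,[a(\gamma^+)-a(\gamma^-)]\ .$$

Two tuples of distinct nonzero rationals are *similar* if their entries are ordered in the same way with respect to each other and to $0$.

**Lemma 4.** *Let $x,x'$ be similar $r$-tuples.*

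*(a) One can pass from $x$ to $x'$ through similar tuples in $2r$ steps, changing at most one entry per step and using only values that occur in $x$ or $x'$.*

*(b) If $x$ and $x'$ differ in at most one entry, then for every linear order on the positions of $(x,y,0)$ extending that of $(x,0)$ there is a rational tuple $y$ such that both $(x,y,0)$ and $(x',y,0)$ induce this order.*

*Proof.* The entrywise maximum $z$ of $x$ and $x'$ is similar to both. Raising the entries of $x$ to those of $z$, from the largest to the smallest, preserves similarity. The same holds for $x'$, which gives (a). For (b), the closed interval between the two differing values contains neither $0$ nor another entry. Choose the entries of $y$ in the prescribed gaps and outside this interval. ∎

The next lemma is the core of the proof. Once the type of its own sample is fixed, a linkage can distinguish $\gamma^+$ from $\gamma^-$ on at most one axis.

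**Lemma 5.** *Let $W_1,\dots,W_K$ be sets of nonzero integers, each with at least $10m^2$ elements of either sign. Let $f,g,g'$ be real functions on the samples over $W_1\times\dots\times W_K$. Suppose that for generic $(A,B,0)$, the signs of $f(A)-g(B)$ and $f(A)-g'(B)$ are functions $\sigma$ and $\sigma'$ of the type. If an $i$-context $\gamma$ and a $j$-context $\gamma'$ satisfy*

$$\tau(\gamma)=\tau(\gamma'),\qquad \sigma(\gamma^+)\ne\sigma(\gamma^-),\qquad \sigma'(\gamma'^+)\ne\sigma'(\gamma'^-)\ ,$$

*then $i=j$.*

*Proof.* We first work in $\mathbb{Q}^K$. Say that a sample $Y$ *encloses* a sample $X$ on an axis if, on this axis, every coordinate of $Y$ has larger absolute value than every coordinate of $X$.

Let $(A,0)$ and $(A',0)$ have type $\tau(\gamma)$, and let $A'$ enclose $A$ on axis $i$. We claim that there is a chain

$$A=A_0,\ B_1,\ A_1,\ \dots,\ B_{2m},\ A_{2m}=A'$$

in which $(A_{t-1},B_t,0)$ has type $\gamma^+$ and $(A_t,B_t,0)$ has type $\gamma^-$ for all $t$. The axes can be treated separately. On axis $i$, choose the intermediate samples with the orders prescribed by $\gamma$ so that each member of the chain encloses its predecessor. On every other axis, take the coordinates of the $A_t$ from Lemma 4(a) and those of the $B_t$ from Lemma 4(b). This proves the claim.

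Map such a chain into $W_1\times\dots\times W_K$, preserving order and signs on every axis, and evaluate $f$ and $g$ at the images. Let $s$ be the sign of $\sigma(\gamma^-)-\sigma(\gamma^+)$. Comparing $f(A_{t-1})$ and $f(A_t)$ with $g(B_t)$ gives $s\,(f(A_t)-f(A_{t-1}))>0$. Hence

$$s\,(f(A')-f(A))>0\ . \tag{1}$$

The same holds for axis $j$, with the sign $s'$ defined by $\sigma'$ and $\gamma'$.

Suppose that $i\ne j$. Choose rational samples $X,Y$ such that $(X,0)$ and $(Y,0)$ have type $\tau(\gamma)$, as follows. On axis $i$, let $Y$ enclose $X$ if $s=1$, and $X$ enclose $Y$ otherwise. On axis $j$, let $X$ enclose $Y$ if $s'=1$, and $Y$ enclose $X$ otherwise. The two resulting chains use at most $2m(4m+1)\le10m^2$ values per axis, so they can be mapped into the grid together. By (1), the first gives $f(Y)>f(X)$ and the second gives $f(X)>f(Y)$, a contradiction. ∎

We now allow $k$ values per class, randomized independently for the two classes.

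**Lemma 6.** *For all $k$ and $\eta>0$ there is an $N\ge2m$ such that the following holds for $W=\{-N,\dots,N\}\setminus\{0\}$. Assign to each sample $A$ over $W^K$ two finitely supported distributions $P_A,P'_A$ on $\mathbb{R}^k$. Let $\varphi:\mathbb{R}^{2k}\to\{0,1\}$ depend only on the order of its arguments, and let $a$ map types to $[0,1]$. Suppose that*

$$\big|\,\mathbb{E}_{(x,y)\sim P_A\times P'_B}\,\varphi(x,y)-a(\theta)\,\big|\le\eta \tag{2}$$

*whenever $(A,B,0)$ is generic of type $\theta$. Then $\mathrm{adv}(a)\le k/K+6\eta$.*

*Proof.* The sets $\{x:\varphi(x,y)=1\}$ and $\{y:\varphi(x,y)=1\}$ belong to $\mathcal S(k,1,2k^2)$. By Proposition 2, there is a $Q=Q(k,\eta)$ such that each $P_A$ is approximated on these sets within $\eta$ by the uniform distribution on a sequence $x_A^1,\dots,x_A^Q$. Choose $y_B^1,\dots,y_B^Q$ for $P'_B$ in the same way. After both replacements, (2) holds with $3\eta$ in place of $\eta$.

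Apply Proposition 1 to the $2K$ half-axes, once per type. If $N$ is large enough, we obtain a subgrid as in Lemma 5 on which, for all $u,v\in[Q]$ and generic $(A,B,0)$, the order of the $2k$ numbers $(x_A^u,y_B^v)$ depends only on $u$, $v$, and the type.

The types $\gamma^+$ and $\gamma^-$ can be realized with a common $A$, and also with a common $B$. Hence they give the same order within $x_A^u$ and the same order within $y_B^v$. If they give different values of $\varphi$, they must therefore differ in the comparison of some component of $x_A^u$ with some component of $y_B^v$. By Lemma 5, for fixed $u$ and $\tau(\gamma)$, each of the $k$ components of $x_A^u$ can play this role for at most one axis, whatever $v$ and the rest of $\gamma$ are.

For a random context and independent uniform $u,v$, the axis $i$ is independent of $(u,\tau(\gamma))$. So the two values of $\varphi$ differ with probability at most $k/K$, which gives $\mathrm{adv}(a)\le k/K+2\cdot3\eta$. ∎

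**Theorem 7.** *For all $K,k,m$ and $\eta>0$ there is an $n$ such that every randomized classifier of width $k$ on $[n]^K$ has error at least*

$$\frac12-\frac{k}{2K}-\eta$$

*on some class pair separated by a strip.*

*Proof.* It suffices to prove the bound with $7\eta$ in place of $\eta$. Take $N$ and $W$ from Lemma 6. We will choose a large $M$, a small $\xi\le\eta$, and a large $R$ with $R^2>2NM$, all depending only on $K,k,m,\eta$. Let $\omega$ denote the randomness of the classifier, and let $Y_\omega(c)\in\{0,1\}$ indicate that configuration $c$ is labeled $+$.

By Proposition 1, for large $n$ there is a subgrid $U=U_1\times\dots\times U_K$ with $|U_i|=R^2$ on which the following hold.

(i) For generic $c$ of type $\theta$, the value $\mathbb{E}\,Y_\omega(c)$ is within $\xi$ of a number $a(\theta)\in[0,1]$.

(ii) If generic $c,c'$ have the same type and differ in exactly one coordinate of one point, then $\mathbb{E}\,Y_\omega(c)Y_\omega(c')$ is within $\xi$ of a nonnegative number depending only on the type and on the position of this coordinate.

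*Step 1: Bounding $\mathrm{adv}(a)$.* Fix $e\in U$ with at least $NM$ elements of $U_i$ on either side of $e_i$, for all $i$. On each axis, choose $N$ disjoint blocks of $M$ consecutive elements on either side of $e_i$, and index them by $W$ in increasing order. For a sample $A$ over $W^K$, let $\tilde A$ be obtained by replacing each coordinate independently by a uniform element of its block. For generic $c=(A,B,0)$, put

$$Z_\omega(c)=\mathbb{E}_{\tilde A,\tilde B}\,Y_\omega(\tilde A,\tilde B,e)\ .$$

For fixed $\omega$, this is an expectation of the form in (2).

Let $c,c'$ have the same type and differ in one coordinate, with corresponding blocks $J,J'$. Condition on the replacements of all other coordinates. Then $Z_\omega(c)-Z_\omega(c')$ becomes $\frac1M\big(\sum_{u\in J}Y_u-\sum_{u\in J'}Y_u\big)$, where $Y_u$ is the value of $Y_\omega$ when the remaining coordinate equals $u$. By (ii), all $\mathbb{E}\,Y_uY_v$ with $u\ne v$ are within $\xi$ of one number $\kappa\ge0$. The second moment of this expression is therefore at most

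$$\frac{2M+\kappa\,\big(2M(M-1)-2M^2\big)}{M^2}+4\xi\ \le\ \frac2M+4\xi\ .$$

By Jensen's inequality and Lemma 4(a), any two generic configurations $c,c'$ of the same type, with samples over $W^K$ and query point $0$, satisfy

$$\big(\mathbb{E}\,(Z_\omega(c)-Z_\omega(c'))^2\big)^{1/2}\le4mK\sqrt{2/M+4\xi}\ .$$

Fix one such configuration $c_\theta$ of each type $\theta$ and set $a_\omega(\theta)=Z_\omega(c_\theta)$. The number of configurations does not depend on $M$ or $\xi$. Thus, for large $M$ and small $\xi$, Markov's inequality and the union bound show that $a_\omega$ satisfies (2) with probability at least $1-\eta$. By Lemma 6, $\mathbb{E}\,\mathrm{adv}(a_\omega)\le k/K+7\eta$. Since $|\mathbb{E}\,a_\omega(\theta)-a(\theta)|\le\xi$ by (i), we obtain

$$\mathrm{adv}(a)\le k/K+9\eta\ . \tag{3}$$

*Step 2: The class pairs.* Choose $i\in[K]$ uniformly, split $U_i$ into $R$ consecutive intervals of $R$ elements, and choose one of them, $I$, uniformly. Let $\lambda_{\rm in}$ be uniform on $\{x\in U:x_i\in I\}$ and $\lambda_{\rm out}$ uniform on the rest of $U$. In the positive experiment $(\mu,\nu)=(\lambda_{\rm in},\lambda_{\rm out})$, and in the negative experiment $(\mu,\nu)=(\lambda_{\rm out},\lambda_{\rm in})$. Both pairs are separated by a strip. In both experiments the query point is drawn from $\lambda_{\rm in}$.

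As $R\to\infty$, the configuration is generic with probability tending to $1$. On the axes other than $i$, all its points are independent and identically distributed. On axis $i$, the query point and the inner sample are consecutive, and their order is asymptotically uniform and independent of $I$. Since $I$ is uniform, the order of the query point and the outer sample is asymptotically uniform as well. Hence, for large $R$, the type in the positive (resp. negative) experiment is within total variation distance $\eta$ of $\gamma^+$ (resp. $\gamma^-$) for a random context.

By (i) and (3), the probabilities of a wrong label in the two experiments add up to at least

$$1-\mathrm{adv}(a)-2\xi-2\eta\ \ge\ 1-k/K-13\eta\ .$$

So one of the class pairs used has error at least $\frac12-\frac k{2K}-7\eta$. ∎

**Corollary 8.** *Let $d\ge2$. For all $k,m$ and $\eta>0$ there is a finite set $E\subseteq\mathbb{R}^d$ in convex position on which every randomized classifier of width $k$ has error at least $\frac12-\frac{k}{2\lfloor d/2\rfloor}-\eta$ on some class pair separated by a half-space. The case $k=1$ applies to the maximum margin algorithm of [15], for every monotone linkage function on $E$.*

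*Proof.* Let $K=\lfloor d/2\rfloor$ and let $E$ be the image of $[n]^K$ under $x\mapsto(x_1,x_1^2,\dots,x_K,x_K^2)$, with a zero appended if $d$ is odd. For $z\in[n]^K$, the expression $\sum_i(x_i-z_i)^2$ is an affine function of the image of $x$ and is minimized only at $z$. So $E$ is in convex position. The strip $u\le x_i\le v$ with integer bounds is given by $(x_i-u+\frac12)(x_i-v-\frac12)<0$, which defines a half-space in $\mathbb{R}^d$. Now apply Theorem 7.

On $E$, the algorithm of [15] keeps the labels of the training examples and labels any other $e$ by comparing $l(A,e)$ with $l(B,e)$. Redefine $l(X,e)$ for $e\in X$ to be smaller than all other values. Then this comparison gives the label in all cases, so the algorithm has width $1$. ∎

## 4 The Box Containment Algorithm

We now show that width $2d$ suffices for $\mathcal S(d,D,s)$. We begin with two lemmas on polynomials.

A set $\mathcal P$ of polynomials of degree at most $D$ is *$(\delta,D)$-fine* for a sequence $X$ of $m$ points if the following holds. For every polynomial $f$ of degree at most $D$, there are at most $\delta m$ members $x$ of $X$ such that the sign of $f$ is not constant on the $\mathcal P$-cell of $x$.

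**Lemma 9.** *For all $i,D\ge1$ there is a $c=c(i,D)$ such that for every $\delta\in(0,\frac12]$, every finite sequence $X$ in $\mathbb{R}^i$ has a $(\delta,D)$-fine set of size at most $\delta^{-c}$.*

*Proof.* Map each member of $X$ to the vector of its nonconstant monomials of degree at most $D$, and append its position in $X$. This gives $m$ distinct points in some $\mathbb{R}^N$, where $N\ge2$ depends only on $i$ and $D$. Let $r\ge2$. If $m>r$, apply Proposition 3 with parameter $\lceil m/r\rceil$. Otherwise, take the single points as simplices. In both cases there are at most $r$ simplices, and those crossed by any one hyperplane account for $O(mr^{-1/N})$ points. This is at most $\delta m$ for some $r=O(\delta^{-N})$.

Project the simplices along the appended coordinate. Each projection is described by the signs of $O(1)$ affine functions, which are polynomials of degree at most $D$ on $\mathbb{R}^i$. Let $\mathcal P$ consist of these $O(r)$ polynomials. For $x$ in $X$, the monomial map sends the $\mathcal P$-cell of $x$ into the projection of the simplex of $x$. A nonconstant $f$ defines a hyperplane of $\mathbb{R}^N$ parallel to the appended axis. If this hyperplane does not cross the simplex of $x$, then $f$ has constant sign on the $\mathcal P$-cell of $x$. ∎

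Let $\mathcal P$ be a finite set of polynomials in $(x,t)\in\mathbb{R}^i\times\mathbb{R}$, and fix $x$. The real roots of the nonzero polynomials among the $f(x,\cdot)$, $f\in\mathcal P$, split $\mathbb{R}$ into points and open intervals. We call them the *pieces* of $\mathcal P$ over $x$. The *diagram* of $\mathcal P$ over $x$ is the sequence of the sign vectors of $\mathcal P$ on the pieces, from left to right. The following form of the projection step of [5] is standard.

**Lemma 10.** *For every $D$ there are integers $c'(D)$ and $D'(D)$ with the following property. For every finite set $\mathcal P$ of polynomials in $(x,t)$ of degree at most $D$, there is a set $\mathrm{elim}(\mathcal P)$ of at most $c'|\mathcal P|^2$ polynomials in $x$ of degree at most $D'$ whose signs at $x$ determine the diagram of $\mathcal P$ over $x$.*

*Proof.* A pair of univariate polynomials of degree at most $D$ has finitely many possible diagrams, and each is a first-order condition on the coefficients. By the Tarski–Seidenberg theorem [3], the diagram of the pair is determined by the signs of a fixed finite list of polynomials in the coefficients. Substitute the coefficients of $f(x,\cdot)$ and $g(x,\cdot)$ for all $f,g\in\mathcal P$. The diagrams of all pairs determine the relative order of all roots and the signs between them, and hence the diagram of $\mathcal P$. ∎

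Fix $d,D,s$ and $\varepsilon\in(0,\frac12]$. Let $D_d=D$ and $q_d=s$. For $i=d,\dots,1$, with $c_i=c(i,D_i)$, define

$$\delta_i^+=\frac{\varepsilon}{2dq_i},\qquad p_i^+=\lceil(\delta_i^+)^{-c_i}\rceil,\qquad \delta_i^-=\frac{\varepsilon}{2dp_i^+},\qquad p_i^-=\lceil(\delta_i^-)^{-c_i}\rceil,$$

$$q_{i-1}=c'(D_i)\,(q_i+p_i^-)^2,\qquad D_{i-1}=D'(D_i)\ .$$

These numbers do not depend on the data. The degrees $D_i$ are constants, and all $p_i^\pm$ and $q_i$ are bounded by $\varepsilon^{-O(1)}$. Let $\pi_i$ denote the projection onto the first $i$ coordinates.

---

**Algorithm 1:** Box Containment

**Input:** samples $A,B$ and a point $e$ in $\mathbb{R}^d$

**Output:** a label for $e$

1. For $i\in[d]$, choose from $A$ alone a $(\delta_i^+,D_i)$-fine set $\mathcal P_i^+$ for $\pi_i(A)$ with $|\mathcal P_i^+|\le p_i^+$.
2. For $i\in[d]$, choose from $B$ alone a $(\delta_i^-,D_i)$-fine set $\mathcal P_i^-$ for $\pi_i(B)$ with $|\mathcal P_i^-|\le p_i^-$.
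3. For a point $x$, let $I_i^\pm(x)$ be the piece of $\mathcal P_i^\pm$ over $\pi_{i-1}(x)$ that contains $x_i$.
4. The *address* of $x$ is $(j_1,\dots,j_d)$, where $I_i^-(x)$ is the $j_i$-th piece from the left.
5. **If** $e$ has the same address as some member of $B$, and $I_i^-(e)\subseteq I_i^+(e)$ for all $i\in[d]$, **then return** $-$; **else return** $+$.

---

Algorithm 1 has width $2d$. Indeed, let $\psi(t)=t/(1+t)$ and $\psi(\infty)=1$, and take

$$\psi\big(e_i-\inf I_i^\pm(e)\big)\quad\text{and}\quad\psi\big(\sup I_i^\pm(e)-e_i\big),\qquad i\in[d],$$

as the linkages of the two classes. If the address of $e$ does not occur in $B$, set all linkages of $B$ to $2$ instead. Each of the pieces is either $\{e_i\}$ or an open interval around $e_i$. Hence the label is $-$ if and only if

$$l_j^-(B,e)\le l_j^+(A,e)\quad\text{for all } j\in[2d]\ . \tag{4}$$

**Lemma 11.** *If $A$ lies inside and $B$ outside a set $S\in\mathcal S(d,D,s)$, then Algorithm 1 mislabels at most $\varepsilon m/2$ members of either sample.*

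*Proof.* Consider $B$ first. For all but $\sum_ip_i^+\delta_i^-m=\varepsilon m/2$ of its members $b$, every $f\in\mathcal P_i^+$ has constant sign on the $\mathcal P_i^-$-cell of $\pi_i(b)$, for all $i$. This cell contains $\{\pi_{i-1}(b)\}\times I_i^-(b)$. If $I_i^-(b)$ is an open interval, then each $f(\pi_{i-1}(b),\cdot)$ is therefore identically zero or has no root in it. Thus $I_i^-(b)\subseteq I_i^+(b)$, which also holds if $I_i^-(b)$ is a point. The address condition is trivial, so $b$ is labeled $-$.

For $A$, let $\mathcal Q_d$ be a set of polynomials defining $S$, and put

$$\mathcal Q_{i-1}=\mathrm{elim}(\mathcal Q_i\cup\mathcal P_i^-),\qquad i=d,\dots,1\ .$$

Then $\mathcal Q_i$ has at most $q_i$ members, all of degree at most $D_i$. Although $\mathcal Q_i$ depends on $B$, the fineness of $\mathcal P_i^+$ holds for all polynomials of this degree. Hence all but $\sum_iq_i\delta_i^+m=\varepsilon m/2$ members $a$ of $A$ satisfy

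$$\text{every } f\in\mathcal Q_i \text{ has constant sign on } \{\pi_{i-1}(a)\}\times I_i^+(a),\ \text{ for all } i\in[d]. \tag{5}$$

Suppose that such an $a$ is labeled $-$, and let $b$ be a member of $B$ with the same address. We show by induction on $i$ that $\mathcal Q_i$ has the same signs at $\pi_i(a)$ and $\pi_i(b)$. This is trivial for $i=0$.

If it holds for $i-1$, then $\mathcal Q_i\cup\mathcal P_i^-$ has the same diagram over $\pi_{i-1}(a)$ and $\pi_{i-1}(b)$. So there is an increasing bijection $h:\mathbb{R}\to\mathbb{R}$ with

$$\mathrm{sign}\,f(\pi_{i-1}(b),t)=\mathrm{sign}\,f(\pi_{i-1}(a),h(t))$$

for all $t$ and all $f\in\mathcal Q_i\cup\mathcal P_i^-$. In particular, $h$ maps the $j$-th piece of $\mathcal P_i^-$ over $\pi_{i-1}(b)$ onto the $j$-th piece over $\pi_{i-1}(a)$. As the addresses agree, $h(b_i)\in I_i^-(a)\subseteq I_i^+(a)$. By (5), every $f\in\mathcal Q_i$ satisfies

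$$\mathrm{sign}\,f(\pi_i(b))=\mathrm{sign}\,f(\pi_{i-1}(a),h(b_i))=\mathrm{sign}\,f(\pi_i(a))\ .$$

This completes the induction. For $i=d$ it contradicts $a\in S$ and $b\notin S$. ∎

**Theorem 12.** *For all $d,D,s$ there is a $C$ such that for all $\varepsilon\in(0,\frac12]$ and $m\ge\varepsilon^{-C}$, Algorithm 1 has error at most $\varepsilon$ on every class pair separated by a member of $\mathcal S(d,D,s)$.*

*Proof.* The family is closed under complements, so Lemma 11 applies. Read the members of $\mathcal P_i^\pm$ as polynomials in $(x_1,\dots,x_{i-1},t)$, and let

$$\mathcal R=\bigcup_{i\in[d]}\mathrm{elim}\big(\mathcal P_i^+\cup\mathcal P_i^-\cup\{t-x_i\}\big)\ .$$

The signs of $\mathcal R$ at $e$ determine, for each $i$, the joint diagram of $\mathcal P_i^+$ and $\mathcal P_i^-$ over $\pi_{i-1}(e)$ and the position of $e_i$ in it. They therefore determine the label of $e$.

Hence, for all $A$ and $B$, the set of points labeled $-$ belongs to one family $\mathcal S(d,D^*,s^*)$ with $D^*=O(1)$ and $s^*=\varepsilon^{-O(1)}$. By Proposition 2, for large $C$ the expected maximum difference between empirical and true probabilities on this family is at most $\varepsilon/2$, both for $(A,\mu)$ and for $(B,\nu)$. Adding the bound of Lemma 11 proves the claim. ∎

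We can now state our main result.

**Corollary 13.** *The least width with which the half-spaces of $\mathbb{R}^d$ are learnable lies between $\lfloor d/2\rfloor$ and $2d$. For all $D\ge2$ and $s\ge1$, the least width with which $\mathcal S(d,D,s)$ is learnable lies between $d$ and $2d$.*

*Proof.* The upper bounds follow from Theorem 12, and the first lower bound from Corollary 8. The second follows from Theorem 7 with $K=d$, since a strip is defined by one quadratic inequality. ∎

## 5 Monotonicity in the Convex Hulls

The linkages of Algorithm 1 are evaluated at the samples themselves. On training *sets* of a common size, they can be made monotone. Regard them as functions of $m$-element sets, extend them by $0$ to all other finite sets $X$, and subtract $3|X|$. This gives monotone linkage functions and leaves (4) unchanged.

In [15], by contrast, monotone linkage functions are evaluated at the *closures* of the training sets. We show that rule (4) cannot work in that form, whatever the width is.

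Call a classifier *hull-monotone* if the label $+$ for $(A,B,e)$ implies the label $+$ for $(A',B',e)$ whenever $\mathrm{conv}(A)\subseteq\mathrm{conv}(A')$ and $\mathrm{conv}(B')\subseteq\mathrm{conv}(B)$. Rule (4) is hull-monotone for any number of monotone linkage functions evaluated at $\alpha(A)$ and $\alpha(B)$.

**Theorem 14.** *For all $m\ge3$ and $\eta>0$ there is a finite set $E\subseteq\mathbb{R}^2$ on which every hull-monotone classifier has error at least $\frac12-3(\frac23)^m-\eta$ on some class pair separated by a half-plane.*

*Proof.* Choose integers $M\ge2m/\eta$ and $N_1,N_2,N_3$, each sufficiently large in terms of the previous ones. Choose independently and uniformly a sign $s\in\{\pm1\}$, integers $a,b\in[N_1]$ and $c\in[N_2]$, and a point $o\in(4^{-N_1}\mathbb{Z})^2\cap[0,N_3)^2$. Put

$$p_j=o+\big(j4^{a-b},\ cj4^{a-b}+s4^{a+j}\big)\quad(j\in[M]),$$

$$G=\{x: s\,(x_2-o_2-c(x_1-o_1))\le0\}\ .$$

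No $p_j$ lies in $G$. For $e=p_j$, let $t=4^{a+j}$, $u=4^{b+j}$, and $\kappa=c+su$, and define the half-planes

$$H_r=\{x: r\,(x_2-e_2-(\kappa+ru)(x_1-e_1))\ge t\},\qquad r=\pm1\ .$$

They depend only on $z=(e,a+j,b+j,\kappa)$. Substitution gives $H_{-s}=G$. Moreover, $p_{j+h}\in H_s$ is equivalent to $4^h\ge2+2h$, which holds for all integers $h\ne0$. So $H_s$ contains all of $p_1,\dots,p_M$ except $e$.

Let $E_0$ be the set of all points $p_j$, over all choices of the parameters. For each of the finitely many half-planes $H$ arising as some $H_r$, fix a triangle $T(H)\subseteq H$ containing $E_0\cap H$. Let $E$ consist of $E_0$ and the vertices of these triangles. Let the class with label $s$ be uniform on $\{p_1,\dots,p_M\}$ and the other class uniform on the vertices of $T(G)$. They are separated by $G$. Draw the query point $e=p_j$ with $j$ uniform.

A hull-monotone classifier depends on the samples only through their convex hulls. Let $L(z)$ be its label for $e$ when the positive hull is $T(H_{+1})$ and the negative hull is $T(H_{-1})$. Except with probability $m/M+3(\frac23)^m$, the point $e$ is not a training example and all vertices of $T(G)$ are. In this case the sample of class $s$ lies in $T(H_s)$, and the other sample spans $T(H_{-s})$. By hull-monotonicity, $e$ is then mislabeled whenever $L(z)=-s$.

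Condition on $s$ and $j$. The tuple $z$ arises from $(o,a,b,c)$ by three shifts:

- $a$ and $b$ are shifted by at most $M$;
- $c$ is shifted by an integer that depends only on $b$ and is bounded in terms of $M$ and $N_1$;
- $o$ is shifted by a grid vector that depends only on $a,b,c$ and is bounded in terms of $M$, $N_1$, and $N_2$.

For a suitable choice of $N_1,N_2,N_3$, the conditional law of $z$ is thus within total variation distance $\eta/2$ of the law of $(o,a,b,c)$, which does not depend on $s$. Hence $L(z)=-s$ with probability at least $\frac12-\frac\eta2$. The claim follows by averaging over the class pairs. ∎

## 6 Concluding Remarks

From dimension four on, one proximity value per class cannot replace a separating hyperplane, no matter how it is computed and how many examples are available. A vector of $2d$ values, compared componentwise, suffices for all semialgebraic classes of bounded complexity, and linearly many values are necessary.

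Our bounds on the width are tight only up to a factor of about four for half-spaces and two for higher degrees. The ground sets in Theorem 7 are of Ramsey size, and the theorem makes no assumption on the margin. It is therefore compatible with the experiments in [15] and with guarantees for data of large margin. The exponent $C$ in Theorem 12 grows rapidly with $d$.

Three questions remain open. What is the exact width for half-spaces? Can width $O(d)$ be combined with a sample size polynomial in $d$? Finally, is every class of finite VC-dimension, on an arbitrary domain, learnable with finite width? Algorithm 1 relies on the ordered fibers of $\mathbb{R}^d$, so an answer for abstract closure systems will need a different construction.

## References

1. Alon, N., Livni, R., Malliaris, M., Moran, S.: Private PAC learning implies finite Littlestone dimension. In: STOC 2019. ACM (2019)
2. Ashlagi, Y., Livni, R., Moran, S., Waknine, T.: Margin in abstract spaces. arXiv:2603.07221 (2026)
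3. Basu, S., Pollack, R., Roy, M.F.: Algorithms in Real Algebraic Geometry, Second Edition. Springer (2006)
4. Boser, B.E., Guyon, I.M., Vapnik, V.N.: A training algorithm for optimal margin classifiers. In: COLT 1992, pp. 144–152. ACM (1992)
5. Collins, G.E.: Quantifier elimination for real closed fields by cylindrical algebraic decomposition. In: Automata Theory and Formal Languages. LNCS, vol. 33, pp. 134–183. Springer (1975)
6. Fishburn, P.C., Graham, R.L.: Lexicographic Ramsey numbers. Journal of Combinatorial Theory, Series A **62**(2), 280–298 (1993)
7. Goldberg, P.W.: When can two unsupervised learners achieve PAC separation? In: COLT 2001. Springer (2001)
8. Goldberg, P.W.: Some discriminant-based PAC algorithms. Journal of Machine Learning Research **7**, 283–306 (2006)
9. Graham, R.L., Rothschild, B.L., Spencer, J.H.: Ramsey Theory, Second Edition. Wiley (1990)
10. Matoušek, J.: Efficient partition trees. Discrete & Computational Geometry **8**, 315–334 (1992)
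11. Moran, S., Snir, M., Manber, U.: Applications of Ramsey's theorem to decision tree complexity. Journal of the ACM **32**(4), 938–949 (1985)
12. Mullat, J.E.: Extremal subsystems of monotonic systems I. Avtomatika i Telemekhanika **5**, 130–139 (1976)
13. Ng, A.Y., Jordan, M.I.: On discriminative vs. generative classifiers: A comparison of logistic regression and naive Bayes. In: NIPS 2001 (2001)
14. Seiffarth, F., Horváth, T., Wrobel, S.: Maximal closed set and half-space separations in finite closure systems. In: ECML PKDD 2019. LNCS, vol. 11906, pp. 21–37. Springer (2019)
15. Seiffarth, F., Horváth, T., Wrobel, S.: Maximum margin separations in finite closure systems. In: ECML PKDD 2020. Springer (2020)
16. Vapnik, V.N., Chervonenkis, A.Y.: On the uniform convergence of relative frequencies of events to their probabilities. Theory of Probability and Its Applications **16**(2), 264–280 (1971)
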